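# Sample Complexity Bounds for Deterministic Policies in Linear Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted linear constrained Markov decision processes (CMDPs) with one constraint and a generative model. For feature dimension $d$ and effective horizon $H$, Liu, Yang and Vaswani (2025) give a bound of $\tilde O(d^2H^4/\epsilon^2)$ samples for finding a random mixture of deterministic policies. We determine the cost of returning a single deterministic stationary policy that competes with the best feasible policy of this kind. When a constraint violation of $\epsilon$ is allowed, every algorithm needs $\tilde\Omega(dH^{9/2}/\epsilon^3)$ samples, and every algorithm that fixes its queries in advance needs $\tilde\Omega(dH^5/\epsilon^3)$. For small $\epsilon$, we match both bounds in $d$, $H$ and $\epsilon$ up to a squared logarithm, with no dependence on the number of states or actions. When no violation is allowed, no finite sample budget suffices, even if the Slater constant is of order $H$.

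## 1 Introduction

Constrained Markov decision processes (Altman, 1999) model agents that maximize a reward while meeting a safety or resource requirement. Their statistical difficulty is commonly measured by the number of calls to a generative model. For tabular CMDPs, Vaswani et al. (2022) determined this number up to logarithms. For unconstrained linear MDPs, it is $\tilde\Theta(d^2H^3/\epsilon^2)$ at small $\epsilon$ (Weisz et al., 2022; Kitamura et al., 2023), regardless of the number of states.

Liu et al. (2025) brought these two settings together. Their primal-dual method samples a fixed coreset, and their bounds are $\tilde O(d^2H^4/\epsilon^2)$ under relaxed feasibility and $\tilde O(d^2H^6/(\epsilon^2\zeta^2))$ under strict feasibility, where $\zeta$ is the Slater constant. Each policy computed by their method is deterministic, but the output is a random choice among these policies. The constraint holds on average over that choice, so the policy actually deployed may violate it badly.

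This concern motivates last-iterate methods, which return a stochastic policy (Ding et al., 2023; Lu et al., 2026). A separate line of work removes randomization altogether. Finding the best feasible deterministic stationary policy is NP-hard (Feinberg, 2000), although history-dependent deterministic policies admit an approximation scheme in known tabular models (McMahan, 2024). Deterministic policies lose nothing in atomless models (Feinberg and Piunovskiy, 2019), and policy gradient methods can learn them under gradient domination (Montenegro et al., 2025). To our knowledge, their sample complexity in linear CMDPs is unknown. We therefore ask *how far the guarantees of Liu et al. (2025) can be derandomized*. Our contributions are as follows.

**(1) A framework for deterministic policies:** In Section 3, we show that any deterministic policy can be replaced by one whose value functions are a parametric function plus a correction of small $\ell_1$ norm. This reduces learning to an estimation problem (Theorem 1).

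**(2) Upper bounds:** In Section 4, we prove a Kiefer–Wolfowitz-type lemma in which one design serves a separate weighted regression for each next state. It gives a two-round algorithm with leading term $O(dH^{9/2}/\epsilon^3)$. A fixed design gives $O(dH^5/\epsilon^3)$. Neither leading term contains a logarithm.

**(3) Matching lower bounds:** In Section 4.4, we prove that both rates are optimal up to a squared logarithm. Thus one constraint already rules out the $\epsilon^{-2}$ rate, and fixing the data collection in advance costs a further factor $\sqrt H$.

**(4) Strict feasibility:** A short example shows that the strict guarantee has no deterministic counterpart at any sample size.

## 2 Problem Formulation

A CMDP has state and action sets $\mathcal S,\mathcal A$, a kernel $P$, a reward $r$ and a constraint reward $c$ with values in $[0,1]$, a threshold $b$, an initial distribution $\rho$ and a discount $\gamma$. We take $\mathcal S,\mathcal A$ finite but arbitrarily large, and $H=1/(1-\gamma)\ge2$. For $g\in\{r,c\}$, $V_g^\pi(\rho)$ denotes the expected discounted sum of $g$ under $\pi$. Only $P$ is unknown.

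**Assumption 1 (Linear CMDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that $P(s'|s,a)=\langle\phi(s,a),\mu(s')\rangle$ and $g(s,a)=\langle\phi(s,a),\psi_g\rangle$ for $g\in\{r,c\}$.

A query $(s,a)$ to the generative model returns an independent draw from $P(\cdot|s,a)$. An algorithm's sample complexity is the largest number of queries it makes. It has a *fixed design* if its queries, possibly random, are chosen before any answer is seen.

From now on, a *policy* is a map $\pi:\mathcal S\to\mathcal A$. We assume that some policy is feasible, and let
$$\pi^*\in\arg\max\{V_r^\pi(\rho):\ \pi:\mathcal S\to\mathcal A,\ V_c^\pi(\rho)\ge b\}.$$
The comparator has to be deterministic, since even with one state no deterministic policy need approach the randomized optimum. There are two objectives for the output $\hat\pi$.

**Relaxed feasibility:** $V_r^{\hat\pi}(\rho)\ge V_r^{\pi^*}(\rho)-\epsilon$ and $V_c^{\hat\pi}(\rho)\ge b-\epsilon$.

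**Strict feasibility:** $V_r^{\hat\pi}(\rho)\ge V_r^{\pi^*}(\rho)-\epsilon$ and $V_c^{\hat\pi}(\rho)\ge b$.

The Slater constant is $\zeta=\max_\pi V_c^\pi(\rho)-b$. Unmarked norms are Euclidean or Frobenius.

## 3 A Generic Framework for Finding Deterministic Policies

**Coordinates.** We may assume that the features span $\mathbb R^d$. Choose pairs $x_1,\dots,x_d$ whose features have the largest absolute determinant, and use these features as the basis (a barycentric spanner; Awerbuch and Kleinberg, 2008). By Cramer's rule, all features lie in $[-1,1]^d$.

Add a coordinate $0$ and a virtual query $x_0$ with feature $e_0$, zero rewards and $P(\cdot|x_0)=\rho$. The learner can simulate this query. Put
$$n=d+1,\quad \mathcal X=(\mathcal S\times\mathcal A)\cup\{x_0\},\quad K=\operatorname{conv}\phi(\mathcal X),\quad \Theta=\{\theta:\langle z,\theta\rangle\in[0,1]\ \ \forall z\in K\}.$$
Then $\mu(s)=(P(s|x_i))_{i=0}^d$ and $\psi_r,\psi_c\in\Theta\subseteq[0,1]^n$.

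**Scales.** For a failure probability $\delta\le1/3$, let
$$\alpha=\min\Big\{\frac{\epsilon}{30H},\ \big(nH\log\tfrac2\delta\big)^{-C_0}\Big\},\qquad \tau=\alpha^{5/4}.$$
We write $x\lesssim y$ if $x\le(nH\log\frac2{\alpha\delta})^Cy$ for a universal $C$. The universal constant $C_0$ is large enough that each of the finitely many factors hidden in this way is at most $\alpha^{-1/100}$.

**Linearization.** Let $\phi_\pi(s)=\phi(s,\pi(s))$, $M^\pi=\sum_s\mu(s)\phi_\pi(s)^\top$ and $J_g^\pi=\gamma V_g^\pi(\rho)/H$. Define the flow and Bellman residuals
$$R(M,z)=(1-\gamma)e_0+\gamma M^\top z-z,\qquad R_g(M,\theta)=(1-\gamma)\psi_g+\gamma M\theta-\theta,$$
and the value estimate
$$\Psi_g(M,z,\theta)=\langle z,\psi_g\rangle+H\langle R(M,z),\theta\rangle .$$
This is the doubly robust estimate used in off-policy evaluation (e.g., Tang et al., 2020). It is affine in $M$, and its error is controlled by the product of the residuals.

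**Preparation.** At each state, keep one action from each occupied cell of a grid of side $\alpha^2$ in feature space. The retained set $\mathcal A(s)$ satisfies $\log|\mathcal A(s)|\lesssim1$. Draw independent standard Gaussians $\xi(s,a)$.

Next, query each $x_i$ a total of $\lceil\alpha^{-3}\rceil$ times, and let $\tilde\mu$ be the empirical version of $\mu$. The set $\mathcal S_0=\{s:\|\tilde\mu(s)\|_1\ge\tau\}$ has at most $n/\tau$ elements. By Lemma 10 and Cauchy–Schwarz, with probability at least $1-\delta/2$,
$$\max_s\|\tilde\mu(s)-\mu(s)\|\lesssim\alpha^{3/2},\qquad \sum_{s\in\mathcal S_0}\|\tilde\mu(s)-\mu(s)\|\lesssim\alpha^{7/8}.\tag{1}$$

**Witnesses.** Optimizing over all policies would overfit, so we require each candidate to come with a *witness* $w=(z,\theta_r,\theta_c,y_r,y_c,\lambda,\Lambda)$. Here $z\in K$, $\theta_g\in\Theta$, $y_g,\lambda\in\mathbb R^n$ and $\Lambda\in\mathbb R^{n\times n}$. A witness defines
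$$\tilde p(s)=\langle z,\tilde\mu(s)\rangle,\quad B_w=\{s:\tilde p(s)\ge\tau\}\subseteq\mathcal S_0,\quad Q_w(s,a)=(\langle\phi(s,a),\theta_g\rangle)_{g=r,c}.$$
It also defines a default action $a_w(s)$, with ties broken in a fixed order.

- For $s\notin B_w$, $a_w(s)$ maximizes $\xi(s,a)+\langle\lambda,\phi(s,a)\rangle$ over $\mathcal A(s)$.
- For $s\in B_w$, let $m_w(s)$ be $(\langle y_g,\tilde\mu(s)\rangle/\tilde p(s))_{g=r,c}$ clipped to $[0,1]^2$. The *menu* $A_w(s)$ is empty if $\|\tilde\mu(s)\|_1>n\alpha$, and otherwise
$$A_w(s)=\{a\in\mathcal A(s):\ \tilde p(s)\,\|Q_w(s,a)-m_w(s)\|\le\alpha/H\}.$$
If the menu is nonempty, $a_w(s)$ maximizes $\xi(s,a)+\tilde\mu(s)^\top\Lambda\phi(s,a)/\tilde p(s)$ over it.

Finally, let $u_w(s)=Q_w(s,a_w(s))$ where $a_w(s)$ is defined, and $u_w(s)=m_w(s)$ elsewhere.

**Remark 1.** The number $\tilde p(s)$ is a guess of the occupancy of $s$, and $m_w(s)$ is a guess of its normalized values. Switching actions within a menu changes $\Psi_g$ by only $O(\alpha)$, which makes rounding possible.

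Given an estimate $\hat\mu$, let $\hat M^\pi=\sum_s\hat\mu(s)\phi_\pi(s)^\top$ and $\hat\Psi_g=\Psi_g(\hat M^\pi,z,\theta_g)$. A pair $(\pi,w)$ is *admissible* if:

- **(C1)** $\pi=a_w$ outside $B_w$.
- **(C2)** The function $f(s)=Q_w(s,\pi(s))-u_w(s)$ satisfies $\sum_s\|f(s)\|\le8/\alpha$ and $\sum_s\tilde p(s)\|f(s)\|^2\le13/H$.
- **(C3)** $\|R(\hat M^\pi,z)\|\le\alpha^{5/6}$, and $\|R_g(\hat M^\pi,\theta_g)\|\le\alpha^{1/5}$ for $g\in\{r,c\}$.

> **Algorithm 1: Search over admissible policies**
> 1. Carry out the preparation above.
> 2. Obtain $\hat\mu$ from the oracle `Estimate`.
> 3. Among admissible pairs with $\hat\Psi_c\ge\gamma b/H-12\alpha$, return the policy with the largest supremum of $\hat\Psi_r$.
>
> If a step is undefined, return any policy.

**Assumption 2 (Estimation oracle).** Given any preparation satisfying (1), with probability at least $1-\delta/2$ the error $\Delta(s)=\hat\mu(s)-\mu(s)$ obeys:

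- **(a)** $\sum_{s\in\mathcal S_0}\|\Delta(s)\|\lesssim\alpha^{7/8}$.
- **(b)** $\|\sum_s\Delta(s)F(s)\|\lesssim\alpha^{3/2}$ for every witness $w$ and every coordinate $F$ of $u_w$ or of $s\mapsto\mathbf 1[s\notin B_w]\,\phi(s,a_w(s))$.
- **(c)** $|\sum_{s\in\mathcal S_0}\langle z,\Delta(s)\rangle f(s)|\le\alpha/H$ for every $z\in K$ and $f:\mathcal S_0\to[-1,1]$ with $\sum_s|f(s)|\le8/\alpha$ and $\sum_s\langle z,\tilde\mu(s)\rangle f(s)^2\le13/H$.

The following meta-theorem is proved in Appendix A.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 meets the relaxed feasibility objective with probability at least $1-\delta$.

## 4 Instantiating the Framework

Condition (c) determines the sample size. We first construct a design suited to it, and then the estimator. The upper bounds are proved in Appendix B.

### 4.1 Data Collection via a Shared Design

For $s\in\mathcal S_0$, define the affine function
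$$\ell_s(z)=\langle z,\tilde\mu(s)\rangle+\frac{\|\tilde\mu(s)\|_1}{nH},$$
and abbreviate $\ell_s(\phi(x))$ to $\ell_s(x)$. Since $\|\tilde\mu(s)\|_1\ge\alpha^{5/4}$, (1) gives
$$P(s|x)+\frac{\|\tilde\mu(s)\|_1}{2nH}\le\ell_s(x)\le2\|\tilde\mu(s)\|_1,\qquad\sum_{s\in\mathcal S_0}\ell_s(x)\le2.\tag{2}$$
For $s\notin\mathcal S_0$, put $\ell_s\equiv1$. A distribution $\omega$ on $\mathcal X$ defines one information matrix for each next state:
$$I_s=\sum_x\omega(x)\,\phi(x)\phi(x)^\top/\ell_s(x).$$

For a single $s$, the Kiefer–Wolfowitz theorem gives a design with $z^\top I_s^{-1}z\le n\ell_s(z)$ on $K$. The next lemma shows that one design achieves this for all $s$ in mean square.

**Lemma 1.** Under (2), there is a distribution $\omega$ with $\omega(x_i)\ge1/(2n)$ for $i=0,\dots,d$ such that
$$\sum_{s\in\mathcal S_0}\frac{(z^\top I_s^{-1}z)^2}{\ell_s(z)}\le8n^2\qquad\text{for all }z\in K.$$

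### 4.2 Instantiating the `Estimate` Oracle: Weighted Least Squares

Draw $N$ independent queries $X_k\sim\omega$, observe the next states $S_k$, and set
$$\hat\mu(s)=\frac1N\sum_{k=1}^N\mathbf 1[S_k=s]\,h_s(X_k),\qquad h_s(x)=\frac{I_s^{-1}\phi(x)}{\ell_s(x)}.$$

**Lemma 2.** This estimator satisfies Assumption 2 in each of the following cases.

1. The design is that of Lemma 1, and $N=\lceil700nH^{3/2}/\alpha^3\rceil$.
2. Every $\ell_s$ is replaced by $1$, the design is the average of a G-optimal design on $\mathcal X$ and the uniform distribution on $x_0,\dots,x_d$, and $N=\lceil64nH^2/\alpha^3\rceil$.

### 4.3 Combining the Pieces

Theorem 1 and Lemma 2 give the upper bounds. In the second case of Lemma 2, no query depends on an earlier answer.

**Corollary 1.** With probability at least $1-\delta$, a deterministic stationary policy meeting the relaxed feasibility objective can be found in two sampling rounds with
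$$O\!\left(\frac{dH^{9/2}}{\epsilon^3}\right)+\operatorname{poly}\!\big(d,H,\log\tfrac1\delta\big)$$
samples. With a fixed design, the same holds with leading term $O(dH^5/\epsilon^3)$.

### 4.4 Lower Bound

**Theorem 2.** There is a universal constant $C_1$ with the following property. Let $d\ge20$, $H\ge2$, $\epsilon\le H$ and $\iota=\log(dH^2/\epsilon)$, and suppose $\epsilon\le H/(C_1\iota^4)$. Consider an algorithm that meets the relaxed feasibility objective with probability at least $2/3$ on every linear CMDP of dimension at most $d$ with $\zeta\ge H/200$. Its sample complexity is
$$\Omega\!\left(\frac{dH^{9/2}}{\epsilon^3\iota^2}\right),\qquad\text{and}\qquad\Omega\!\left(\frac{dH^{5}}{\epsilon^3\iota^2}\right)\ \text{ if it has a fixed design.}$$

Both rates in Corollary 1 are therefore optimal up to $\iota^2$ once $\epsilon$ is below an inverse polynomial in $d$ and $H$.

The proof is in Appendix C. It hides a subset-sum problem with about $H/\epsilon$ items in one row of the kernel. The nominal item weights lie on a lattice, and the target lies between lattice points. A randomized policy could interpolate. A deterministic policy must reach the target by accumulating small unknown deviations of the weights. There are about $d\sqrt H$ candidate rows, and only one has deviations that add up to enough. Recognizing that row takes about $H^4/\epsilon^3$ samples per candidate.

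**Proposition 1.** Let $\epsilon<\gamma H$. No algorithm with finite sample complexity meets the strict feasibility objective with probability $2/3$ on all linear CMDPs with $d=5$ and $\zeta=\gamma H/2$.

### 4.5 Discussion

**Why the cubic rate needs both a constraint and many states.** Without the constraint, an optimal policy is already deterministic. With few states, learning the whole kernel gives the rate $\epsilon^{-2}$, at a polynomial cost in $|\mathcal S||\mathcal A|$. In our instances the number of states grows as $\epsilon$ shrinks, while $d$ stays fixed.

**Comparing with mixture policies.** The adaptive lower bound exceeds the relaxed bound of Liu et al. (2025) once $\epsilon\ll\sqrt H/d$, up to logarithms. In that range, no processing of their buffer can produce a deterministic solution, even though our comparator is weaker than theirs. Zero violation remains achievable against comparators with margin $\epsilon$, by running Algorithm 1 with threshold $b+\epsilon$.

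**Comparing with variance-weighted designs.** Kitamura et al. (2023) weight each query by the variance of one value function. Here many policies with different value functions remain candidates, so our weights depend on the observed next state as well as the query.

## 5 Conclusion

At small $\epsilon$, derandomizing the output in a linear CMDP leads to a minimax sample complexity of $\tilde\Theta(dH^{9/2}/\epsilon^3)$, or $\tilde\Theta(dH^5/\epsilon^3)$ with a fixed design. Our upper bounds are statistical: Algorithm 1 is not computationally efficient, and its additive polynomial term is not optimized. The rate at large $\epsilon$ and the rate for history-dependent deterministic policies remain open.

## References

- E. Altman. *Constrained Markov Decision Processes*. 1999.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
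- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- D. Ding, C.-Y. Wei, K. Zhang and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700, 2023.
- E. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.*, 2000.
- E. Feinberg and A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*, 2019.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.*, 1992.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
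- T. Kitamura et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs. arXiv:2305.13185, 2023.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- X. Liu, L. F. Yang and S. Vaswani. Sample complexity bounds for linear constrained MDPs with a generative model. arXiv:2507.02089, 2025.
- M. Lu, M. Q. Lin, M. Chen and S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.
- J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.
- A. Montenegro et al. Learning deterministic policies with policy gradients in constrained Markov decision processes. arXiv:2506.05953, 2025.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.
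- R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
- Z. Tang, Y. Feng, L. Li, D. Zhou and Q. Liu. Doubly robust bias reduction in infinite horizon off-policy estimation. *ICLR*, 2020.
- S. Vaswani, L. F. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.
- G. Weisz, A. György, T. Kozuno and C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.

# Supplementary Material

## A Proof of Theorem 1

Work on the event where (1) and conditions (a)–(c) hold. By Lemma 4 below, some admissible pair has $\hat\Psi_g\ge J_g^{\pi^*}-12\alpha$ for both $g$. Since $J_c^{\pi^*}\ge\gamma b/H$, this pair takes part in the search. Lemma 3 then gives
$$J_r^{\hat\pi}\ge J_r^{\pi^*}-15\alpha,\qquad J_c^{\hat\pi}\ge\gamma b/H-15\alpha.$$
Multiplying by $H/\gamma\le2H$ proves the theorem. ∎

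### A.1 Admissible Pairs Are Evaluated Accurately

**Lemma 3.** Condition (C1) implies $\|\hat M^\pi-M^\pi\|\lesssim\alpha^{7/8}$. Conditions (C1) and (C2) imply $|\hat\Psi_g-\Psi_g(M^\pi,z,\theta_g)|\le2\alpha$. Every admissible pair satisfies $|\hat\Psi_g-J_g^\pi|\le3\alpha$.

*Proof.* For the first claim, use (a) on $B_w$ and (b) on its complement.

For the second, write $u_{w,g}$ and $f_g$ for the coordinates of $u_w$ and $f$. Then
$$\hat\Psi_g-\Psi_g(M^\pi,z,\theta_g)=\gamma H\sum_s\langle z,\Delta(s)\rangle\big(u_{w,g}(s)+f_g(s)\big).$$
The part with $u_{w,g}$ is at most $\alpha$ in absolute value by (b). The function $f_g$ takes values in $[-1,1]$ and vanishes outside $B_w$, so its part is at most $\alpha$ by (c).

Finally, (C3) and the first claim bound the true residuals by $2\alpha^{5/6}$ and $2\alpha^{1/5}$. By Lemma 5, $|J_g^\pi-\Psi_g(M^\pi,z,\theta_g)|\le4nH^2\alpha^{31/30}\le\alpha$. ∎

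### A.2 A Good Admissible Pair Exists

Let $p^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr^\pi[s_t=s]$ and $v_g^\pi=V_g^\pi/H$, and put
$$z^\pi=(1-\gamma)e_0+\gamma\sum_sp^\pi(s)\phi_\pi(s)\in K,\qquad \theta_g^\pi=(1-\gamma)\psi_g+\gamma\sum_s\mu(s)v_g^\pi(s)\in\Theta.$$
The flow and Bellman equations give $p^\pi(s)=\langle z^\pi,\mu(s)\rangle$ and $v_g^\pi(s)=\langle\phi_\pi(s),\theta_g^\pi\rangle$. Hence $R(M^\pi,z^\pi)=0$ and $R_g(M^\pi,\theta_g^\pi)=0$. Also $J_g^\pi=\langle z^\pi,\psi_g\rangle$.

**Lemma 4.** Almost surely on the event above, there is an admissible pair with $|\hat\Psi_g-J_g^{\pi^*}|\le12\alpha$ for $g\in\{r,c\}$.

*Proof.* Replace each action of $\pi^*$ by the retained action in its grid cell, and call the result $\pi_0$. Then $\|R(M^{\pi_0},z^{\pi^*})\|\lesssim\alpha^2$, so $|J_g^{\pi_0}-J_g^{\pi^*}|\le\alpha$ by Lemma 5.

Take $z=z^{\pi_0}$ in the witness, and write $p=p^{\pi_0}$ and $B=B_w$. By (1),
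$$p\le2\tau\ \text{ outside }B,\qquad |p/\tilde p-1|\lesssim\alpha^{1/4}\ \text{ on }B.\tag{3}$$

*Step 1: states outside $B$.* Apply Lemma 7 on $\mathcal S\setminus B$ with weights $p$, vectors $\phi(s,a)$, menus $\mathcal A(s)$ and policy $\pi_0$. This fixes $\lambda$. Let $\pi_1$ equal $a_w$ outside $B$ and $\pi_0$ on $B$.

The sums $\sum_sp(s)\phi_{\pi_1}(s)$ and $\sum_sp(s)\phi_{\pi_0}(s)$ differ only through the rounding of at most $n$ states, each of weight at most $2\tau$. Using Lemma 5 for the second bound, we obtain
$$\|R(M^{\pi_1},z)\|\lesssim\tau,\qquad\|z^{\pi_1}-z\|\lesssim\tau.\tag{4}$$
Take $\theta_g=\theta_g^{\pi_1}$. Then $R_g(M^{\pi_1},\theta_g)=0$, and (4) gives $|\Psi_g(M^{\pi_1},z,\theta_g)-J_g^{\pi_0}|\le\alpha$.

*Step 2: the centers of the menus.* Take $y_g$ from Lemma 6 applied to $\pi_1$, and let $m_g$ be the function given there. By (1) and (4), $\sum_{s\in B}|\tilde p(s)-p^{\pi_1}(s)|\lesssim\alpha^{7/8}$. Since $m_g(s)\in[0,1]$, every $s\in B$ satisfies
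$$\tilde p(s)\,|m_{w,g}(s)-m_g(s)|\le|\langle y_g,\tilde\mu(s)-\mu(s)\rangle|+|\tilde p(s)-p^{\pi_1}(s)|.$$
Replacing $(p^{\pi_1},m_g)$ by $(\tilde p,m_{w,g})$ thus changes the sum in Lemma 6, restricted to $B$, by $\lesssim\alpha^{7/8}$. Put $e(s)=\|Q_w(s,\pi_1(s))-m_w(s)\|$. Summing over both objectives gives
$$\sum_{s\in B}\tilde p(s)e(s)^2\le3/H.\tag{5}$$

*Step 3: states where $\pi_1$ lies in the menu.* Let $U=\{s\in B:\pi_1(s)\in A_w(s)\}$. Apply Lemma 7 on $U$ with weights $p$, menus $A_w(s)$, policy $\pi_1$ and vectors
$$v(s,a)=\tilde\mu(s)\phi(s,a)^\top/\tilde p(s)\in\mathbb R^{n\times n}.$$
These vectors do not depend on $\xi$. We obtain $\Lambda$ and a randomized selection that preserves $\sum_Up(s)v(s,\cdot)$. It equals $a_w$ outside a set $U_0$ of at most $n^2$ states. Because $z^\top v(s,a)=\phi(s,a)^\top$, it also preserves $\sum_Up(s)\phi(s,\cdot)$, and hence $\sum_Up(s)Q_w(s,\cdot)\in\mathbb R^2$.

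By the Shapley–Folkman lemma, we can preserve this last sum while making the selection deterministic at all but two states of $U_0$. Round those two within their menus. By (3) and the definition of a menu, each changes the sum by at most $4\alpha/H$.

Let $\pi$ be the resulting selection on $U$, and $\pi_1$ elsewhere. Then
$$|\Psi_g(M^\pi,z,\theta_g)-\Psi_g(M^{\pi_1},z,\theta_g)|\le8\alpha.\tag{6}$$

*Step 4: admissibility.* Condition (C1) holds by construction.

For (C2), note that $f$ vanishes outside $(B\setminus U)\cup U_0$. On $B\setminus U$ we have $\|f(s)\|\le2e(s)$. Indeed, either the menu is empty and $u_w(s)=m_w(s)$, or $\|u_w(s)-m_w(s)\|\le\alpha/(H\tilde p(s))<e(s)$. On $U_0$ we have $\tilde p\le n\alpha$. So (5) gives
$$\sum_s\tilde p(s)\|f(s)\|^2\le12/H+2n^3\alpha\le13/H.$$
At most $1/\alpha$ states have $\|\tilde\mu(s)\|_1>n\alpha$. Every other state of $B\setminus U$ has $\tilde p(s)e(s)>\alpha/H$, and therefore $e(s)\le(H/\alpha)\tilde p(s)e(s)^2$. Thus
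$$\sum_s\|f(s)\|\le\sqrt2/\alpha+6/\alpha+\sqrt2\,n^2\le8/\alpha.$$

For (C3), each state of $U_0$ has $\|\tilde\mu(s)\|_1\le n\alpha$. Rounding on $U_0$ therefore changes both $\sum_Up(s)v(s,\cdot)$ and $\sum_Up(s)\phi(s,\cdot)$ by $\lesssim\alpha$. With (4), this gives $\|R(M^\pi,z)\|\lesssim\alpha$. By (1) and (3),
$$\sum_{s\in U}\|\mu(s)-\tilde\mu(s)p(s)/\tilde p(s)\|\lesssim\alpha^{1/4}.$$
Hence $\|M^\pi-M^{\pi_1}\|\lesssim\alpha^{1/4}$ and $\|R_g(M^\pi,\theta_g)\|\lesssim\alpha^{1/4}$. Passing to $\hat M^\pi$ adds $\lesssim\alpha^{7/8}$ to each residual by Lemma 3, so (C3) holds.

The errors in value are $\alpha$ from the grid, $\alpha$ from Step 1, $8\alpha$ from (6) and $2\alpha$ from Lemma 3. They sum to $12\alpha$. ∎

### A.3 Auxiliary Lemmas

**Lemma 5.** For all $\pi,z,\theta$,
$$\|z^\pi-z\|\le nH\|R(M^\pi,z)\|,\qquad |J_g^\pi-\Psi_g(M^\pi,z,\theta)|\le nH^2\|R(M^\pi,z)\|\,\|R_g(M^\pi,\theta)\|.$$

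*Proof.* Row $i$ of $(M^\pi)^k$ is the expected feature $k$ steps after $x_i$, so its entries lie in $[-1,1]$. Hence $\|(I-\gamma M^\pi)^{-1}\|\le nH$. The identity $(I-\gamma M^\pi)^\top(z^\pi-z)=R(M^\pi,z)$ gives the first bound. Substituting it in $\Psi_g$ gives $J_g^\pi-\Psi_g=H\langle z^\pi-z,R_g(M^\pi,\theta)\rangle$, and the second bound follows. ∎

The next lemma combines the total variance argument of Azar et al. (2013) with conditioning on the *next* state.

**Lemma 6.** For all $\pi$ and $g$, there are $y_g\in[-1,1]^n$ and $m_g:\mathcal S\to[0,1]$ such that
$$p^\pi(s)m_g(s)=\langle y_g,\mu(s)\rangle,\qquad \sum_sp^\pi(s)\big(v_g^\pi(s)-m_g(s)\big)^2\le1/H.$$

*Proof.* Write $v=v_g^\pi$. Let $x$ equal $x_0$ with probability $1-\gamma$, and $(s,\pi(s))$ with probability $\gamma p^\pi(s)$. Then $s'\sim P(\cdot|x)$ has law $p^\pi$.

Set $y_g=\mathbb E[(Pv)(x)\phi(x)]$ and $m_g(s)=\mathbb E[(Pv)(x)\mid s'=s]$, with $m_g=0$ where $p^\pi=0$. The identity follows from Assumption 1. By Jensen's inequality, the sum is at most
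$$\mathbb E\big(v(s')-(Pv)(x)\big)^2=\mathbb Ev(s')^2-\mathbb E(Pv)(x)^2\le\sum_sp^\pi(s)\big[v(s)^2-\gamma(Pv)(s,\pi(s))^2\big].$$
Each bracket is at most $1-\gamma$, by convexity applied to $v=(1-\gamma)g+\gamma Pv$. ∎

**Lemma 7.** Let the vectors $v(s,a)\in\mathbb R^k$ be independent of $\xi$. Almost surely, the following holds for every set $U$ of states, weights $p\ge0$, menus $A(s)$ and choices $\pi(s)\in A(s)$. There are $\lambda\in\mathbb R^k$ and distributions $\sigma_s$ on $A(s)$ such that
$$\sum_{s\in U}p(s)\,\mathbb E_{a\sim\sigma_s}v(s,a)=\sum_{s\in U}p(s)\,v(s,\pi(s)).$$
Moreover, at all but $k$ states, $\sigma_s$ is the point mass at the unique maximizer of $\xi(s,a)+\langle\lambda,v(s,a)\rangle$ over $A(s)$.

*Proof.* Maximize $\sum_sp(s)\mathbb E_{a\sim\sigma_s}\xi(s,a)$ subject to the displayed equation. This linear program is feasible and bounded. For an optimal multiplier $\lambda$, each $\sigma_s$ with $p(s)>0$ is supported on maximizers. We choose $\sigma_s$ in the same way when $p(s)=0$.

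Ties at $k+1$ distinct states would place a vector of $k+1$ independent Gaussian differences $\xi(s,a)-\xi(s,a')$ in a fixed subspace of dimension at most $k$. This has probability zero for each of the finitely many choices of states and actions. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

Let $\Omega$ be the compact convex set of distributions with $\omega(x_i)\ge1/(2n)$ for all $i$. Let $F(\omega,z)$ be the square root of the sum in the lemma. It is continuous and convex in $\omega\in\Omega$, because $z^\top I_s^{-1}z$ is nonnegative and convex in $\omega$. Also, $F^2$ is convex in $z$, so it suffices to treat $z=\phi(x)$.

We claim that every $\omega\in\Omega$ satisfies
$$\mathbb E_{x\sim\omega}F(\omega,\phi(x))\le\sqrt2\,n.\tag{7}$$
The claim is invariant under a change of basis, so assume $\mathbb E_\omega[\phi\phi^\top]=I$. By duality in $\ell_2$, there are numbers $f_s(x)$ with
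$$\sum_s\ell_s(x)f_s(x)^2\le1,\qquad F(\omega,\phi(x))=\sum_sf_s(x)\,\phi(x)^\top I_s^{-1}\phi(x).$$
Put $A_s=\mathbb E_\omega[f_s\phi\phi^\top]$. The Schur complement of the second moment matrix of $(f_s\sqrt{\ell_s}\,\phi,\ \phi/\sqrt{\ell_s})$ is positive semidefinite. Applying this fact also with $1$ in place of $f_s$ gives
$$A_sI_s^{-1}A_s\preceq\mathbb E_\omega[\ell_sf_s^2\phi\phi^\top],\qquad I_s^{-1}\preceq\mathbb E_\omega[\ell_s\phi\phi^\top].$$
By Cauchy–Schwarz and (2), the left side of (7) is
$$\sum_s\operatorname{tr}(A_sI_s^{-1})\le\Big(\sum_s\operatorname{tr}(A_sI_s^{-1}A_s)\Big)^{1/2}\Big(\sum_s\operatorname{tr}I_s^{-1}\Big)^{1/2}\le\sqrt{n\cdot2n}.$$
This proves (7).

Given any distribution $\sigma$ on $\mathcal X$, let $\omega$ be its average with the uniform distribution on $x_0,\dots,x_d$. Then (7) gives $\mathbb E_{x\sim\sigma}F(\omega,\phi(x))\le2\sqrt2\,n$. By the minimax theorem for convex-concave functions, one $\omega\in\Omega$ satisfies this for all $\sigma$, including the point masses. ∎

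### B.2 Proof of Lemma 2

Condition on the preparation. The estimator is unbiased, since $\sum_x\omega(x)h_s(x)\phi(x)^\top=I$. By (2), $\max\ell_s/\min\ell_s\le4nH$. Also $I_s\succeq I/(2n\max\ell_s)$. Therefore
$$\|h_s(x)\|\lesssim1,\qquad z^\top I_s^{-1}z\lesssim\ell_s(z).\tag{8}$$

*Conditions (a) and (b).* Since $N\ge\alpha^{-3}$, Lemma 10 gives $(\sum_s\|\Delta(s)\|^2)^{1/2}\lesssim\alpha^{3/2}$. Condition (a) follows by Cauchy–Schwarz.

A witness has $n^2+6n$ real parameters. For each function in (b), the statement $F(s)>t$ is a Boolean combination of $O(|\mathcal A(s)|^2)$ polynomial inequalities of constant degree in $w$. To see this, split on the clipping cases and clear the denominator $\tilde p(s)$, which is positive on $B_w$. Lemma 11 now gives (b).

*Condition (c), first case.* Fix $z\in K$ and write $\Delta_s=\langle z,\Delta(s)\rangle$. Let $Z(z)$ be the supremum of $|\sum_{s\in\mathcal S_0}\Delta_sf(s)|$ over all $f$ with
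$$\|f\|_\infty\le1,\qquad\|f\|_1\le8/\alpha,\qquad\sum_{s\in\mathcal S_0}\ell_s(z)f(s)^2\le15/H.$$
Write $|f\Delta_s|=|f|^{1/2}(\ell_sf^2)^{1/4}(\Delta_s^4/\ell_s)^{1/4}$. Hölder's inequality gives
$$Z(z)\le(8/\alpha)^{1/2}(15/H)^{1/4}\Big(\sum_{s\in\mathcal S_0}\Delta_s^4/\ell_s(z)\Big)^{1/4}.$$

Each $\Delta_s$ is an average of $N$ independent centered variables of size $\lesssim1$. Since $P(s|x)\le\ell_s(x)$, their variance is at most $\sigma_s^2:=z^\top I_s^{-1}z$. Thus $\mathbb E\Delta_s^4$ is at most $3\sigma_s^4/N^2$ plus a term $\lesssim\sigma_s^2/N^3$.

After division by $\ell_s(z)$ and summation, the first terms contribute at most $24n^2/N^2$ by Lemma 1. By (8), the second terms contribute $\lesssim|\mathcal S_0|/N^3$, hence at most $1/N^2$. Jensen's inequality yields
$$\mathbb EZ(z)\le(8/\alpha)^{1/2}(15/H)^{1/4}(5n/N)^{1/2}\le\alpha/(2H).$$

Changing one sample changes $Z(z)$ by $\lesssim1/N$. Apply Lemma 10 with a union bound over an $\alpha^2$-net of $K$, whose log-cardinality is $\lesssim1$. The deviations are $\lesssim\alpha^{3/2}$, so $Z\le3\alpha/(4H)$ throughout the net.

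Any pair $(z,f)$ in (c) has $\sum_s\ell_s(z)f(s)^2\le14/H$. At the nearest net point this sum is at most $15/H$. Moving to that point changes $\sum_s\Delta_sf(s)$ by $\lesssim\alpha^2$, since $\sum_s\|\Delta(s)\|\lesssim1$ always. This proves (c).

*Condition (c), second case.* Drop the last constraint in the definition of $Z$. A G-optimal design with matrix $G$ has $\phi(x)^\top G^{-1}\phi(x)\le n$ for all $x$ (Kiefer and Wolfowitz, 1960). Our design has at least half its weights, so $\mathbb E\sum_s\Delta_s^2\le2n/N$. Since $\|f\|_2^2\le8/\alpha$,
$$\mathbb EZ(z)\le4\sqrt{n/(\alpha N)}\le\alpha/(2H).$$
The rest of the argument is unchanged. Assigning failure probability $\delta/6$ to each condition completes the proof. ∎

## C Lower Bound

### C.1 Proof of Theorem 2

We use paired perturbations, as in Paninski (2008), and two priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011).

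**Parameters.** Let $D=d-10$ and $L=2\lceil4\iota\rceil$, and take $\nu_0,\nu_1$ from Lemma 13. Put $m_k=\int t_+\,d\nu_k$ and $\beta=\nu_1(t>0)$, and set
$$\kappa=\frac{m_1-m_0}{500},\quad\eta=\frac{4\epsilon}{H\kappa},\quad T=\Big\lfloor\frac1{40\eta}\Big\rfloor,\quad p=\frac{1-\gamma^2}{24\gamma^2}\le\frac1{4H}.$$
Since $t_+=(t+|t|)/2$, we have $\kappa=\Omega(1/\iota)$ and $\kappa\le1/500$. For $C_1$ large enough,
$$\eta\le\kappa^2/(200\iota),\qquad 1/(80\eta)\le T\le e^\iota.\tag{9}$$

For general algorithms let $q=\lfloor H^{1/6}\rfloor$, and for fixed designs let $q=\lfloor H^{1/3}\rfloor$. Draw $(i^*,j^*)$ uniformly from $[D]\times[q]^3$. The set of active groups is $G=[q]^3$ in the first case and $G=\{j^*\}$ in the second. In both cases $|G|q^3\le H$.

For $j,u\in[q]^3$, define the integers $a_{ju}=1+q\|j-u\|^2\le4q^3$. At most $26k^2$ points lie at $\ell_\infty$-distance $k\ge1$ from $u$. Consequently,
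$$p\sum_{j\in G}a_{ju}\le1,\qquad\sum_{j\in[q]^3}\frac1{a_{ju}}\le27.\tag{10}$$
Draw independent parameters $t_{ijl}$ for $(i,j,l)\in[D]\times G\times[T]$. They have law $\nu_1$ when $(i,j)=(i^*,j^*)$ and law $\nu_0$ otherwise.

**Hard instance.** The states are the initial state $o$, an idle state, absorbing states $s_+$ and $s_-$, and *items* $(j,l,\sigma)\in[q]^3\times[T]\times\{\pm1\}$.

- At $o$, the actions are the pairs $(i,u)\in[D]\times[q]^3$. For $j\in G$,
$$P\big((j,l,\sigma)\mid o,(i,u)\big)=\frac p{2T}\big(a_{ju}+\sigma\eta(3+t_{ijl})\big).$$
The remaining probability, $1-p\sum_{j\in G}a_{ju}$, goes to the idle state.
- The idle state moves to $o$.
- At an item, the agent chooses to move to $o$, $s_+$ or $s_-$.

Actions are duplicated so that all states share one action set. Let $\chi$ equal $\pm1$ at $s_\pm$ and $0$ elsewhere. The rewards are
$$r=\tfrac12+\tfrac14\chi,\qquad c=\tfrac12-\tfrac14(\chi+\eta|\chi|).$$

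At $o$, use the features $(1,u,\|u\|^2,e_i)\in\mathbb R^{D+5}$. Five further one-hot coordinates represent moving to $o$, moving to $s_\pm$, and staying at $s_\pm$. Since $a_{ju}$ is linear in $(1,u,\|u\|^2)$, Assumption 1 holds in dimension $d$. The features do not depend on the hidden parameters.

**Values.** A policy consists of an action $(i,u)$ and a choice $\chi_{jl\sigma}\in\{0,\pm1\}$ at each item. With sums over active items, define
$$E=\frac1{2T}\sum\big(a_{ju}+\sigma\eta(3+t_{ijl})\big)|\chi_{jl\sigma}|,\qquad W=\frac1{2T}\sum\big(a_{ju}+\sigma\eta(3+t_{ijl})\big)\chi_{jl\sigma}.$$
A two-step cycle from $o$ ends in absorption with probability $pE$, and with signed probability $pW$. Summing the geometric series gives
$$V_r^\pi(o)=H\big(\tfrac12+\tfrac14X\big),\quad V_c^\pi(o)=H\big(\tfrac12-\tfrac14(X+\eta Y)\big),\quad X=\frac W{E+24},\quad Y=\frac E{E+24}.$$
Set $X^*=\eta(3\beta+m_1)/(\beta+24)$ and $Y^*=\beta/(\beta+24)$. Choose $b$ so that the constraint reads
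$$X+\eta Y\le X^*+\eta Y^*+2\eta\kappa.$$
Sending every item to $s_-$ gives $X=-Y\le-1/25$, so $\zeta\ge H/200$ in every instance.

**Lemma 8.** With probability at least $19/20$ over the instance, every policy meeting the relaxed feasibility objective plays $(i^*,j^*)$ at $o$.

*Proof.* Let $\bar m_{ij}=T^{-1}\sum_l(t_{ijl})_+$, and let $\bar\beta$ be the fraction of $l$ with $t_{i^*j^*l}>0$. By Hoeffding's inequality and (9), all these averages are within $\kappa$ of their means, except with probability $2(dH+1)e^{-5\iota}\le1/20$. Assume this event.

Consider the policy that plays $(i^*,j^*)$, takes $\chi_{j^*l\sigma}=\sigma$ when $t_{i^*j^*l}>0$, and returns to $o$ from all other items. It has $E=\bar\beta$ and $W=\eta(3\bar\beta+\bar m_{i^*j^*})$. Thus $|X-X^*|\le\eta\kappa$ and $|Y-Y^*|\le\kappa$, and it is feasible.

An error of $\epsilon$ in value corresponds to $4\epsilon/H=\eta\kappa$ in $X$. Every successful policy therefore satisfies
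$$X\ge X^*-2\eta\kappa,\qquad X+\eta Y\le X^*+\eta Y^*+3\eta\kappa.\tag{11}$$
It follows that $Y\le Y^*+5\kappa\le1/20$ and $|X|\le\eta/4$. Hence $E\le2$ and $|W|\le7\eta$.

Let $E_0$ and $W_0$ be the sums defining $E$ and $W$ with $\eta$ set to zero. Since $a_{ju}\ge1$, both $|E-E_0|$ and $|W-W_0|$ are at most $4\eta E_0$. So $E_0\le3$ and $|W_0|\le19\eta<1/(2T)$. But $2TW_0$ is an integer, which forces $W_0=0$. This is where determinism enters.

For $j\ne u$ we have $a_{ju}\ge2$. Every item thus satisfies
$$\sigma(3+t_{ijl})\chi_{jl\sigma}\le3a_{ju}|\chi_{jl\sigma}|+\mathbf 1[j=u]\,(t_{ijl})_+.$$
Sum over items, taking $\bar m_{iu}=0$ if $u\notin G$. Since $W_0=0$,
$$W/\eta\le3E_0+\bar m_{iu}\le3E+36\eta+\bar m_{iu}.$$
Suppose $(i,u)\ne(i^*,j^*)$. Then the right side is at most $3E+m_0+2\kappa$, so
$$X/\eta\le3Y+(m_0+2\kappa)(1-Y)/24.$$
This bound increases in $Y$ with slope at most $3$. Also $X^*/\eta=3Y^*+m_1(1-Y^*)/24$. Therefore
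$$\frac X\eta\le\frac{X^*}\eta-\frac{m_1-m_0-2\kappa}{25}+15\kappa<\frac{X^*}\eta-2\kappa,$$
which contradicts (11). ∎

**Lemma 9.** Let $\Gamma=L/100$. An algorithm of the relevant type with $N\le Dq^3T\Gamma/(2160p\eta^2)$ queries outputs the action $(i^*,j^*)$ with probability at most $1/4$.

*Proof.* Only queries at $o$ are informative. Generate the answer to $(i,u)$ in three steps:

1. Choose $j\in G$ with probability $pa_{ju}$, and otherwise return the idle state.
2. Choose $l$ uniformly.
3. Toss *coin $(i,j,l)$*, obtaining $\sigma\in\{\pm1\}$ with mean $(3+t_{ijl})\eta/a_{ju}$.

We *charge* $(\eta/a_{ju})^2$ to this coin. The coins $(i^*,j^*,l)$ are called *planted*. Let $\mathbb P_1$ be the law of the experiment, and let $\mathbb P_0$ be its law when the planted parameters are also drawn from $\nu_0$.

*Planted coins receive little charge under $\mathbb P_0$.* Under $\mathbb P_0$, each query is independent of $(i^*,j^*)$. For $G=[q]^3$ this holds because the instance is independent of that pair, and for a fixed design it holds by definition.

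A query $(i,u)$ charges the planted coins $\mathbf 1[i=i^*]\,p\eta^2/a_{j^*u}$ in conditional expectation. By (10), their total charge $C$ satisfies
$$\mathbb E_0C\le27Np\eta^2/(Dq^3)\le T\Gamma/80.$$
Hence $\mathbb P_0[C>T\Gamma/4]\le1/20$.

Let $C_l$ be the charge of the $l$-th planted coin. Each increment is at most $\eta^2$ and goes to a uniformly random $l$. As $e^x\le1+2x$ on $[0,1]$, the running value of $\exp((C_l-2C/T)/\eta^2)$ is a supermartingale. Thus
$$\mathbb P_0[\max_lC_l>\Gamma]\le1/20+Te^{-\Gamma/(2\eta^2)}\le1/10.\tag{12}$$

*Small charges do not distinguish the priors.* Abort the run just before any toss that would raise some $C_l$ above $\Gamma$. Change the priors of the planted coins from $\nu_0$ to $\nu_1$ one at a time.

For one such change, condition on all randomness except that coin's parameter $t$ and its tosses. The run is then a finite decision tree. Its tosses $\sigma_k$ have means $(3+t)b_k$, where $b_k$ is determined by earlier tosses and $\sum_kb_k^2\le\Gamma$. The likelihood ratio against fair tosses is the polynomial
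$$\mathcal R(t)=\prod_k\big(1+(3+t)b_k\sigma_k\big)=\sum_h\mathcal R_ht^h.$$
For complex $t$ with $|t|=2$ and a fair $\sigma$,
$$\mathbb E|1+(3+t)b_k\sigma|^2=1+|3+t|^2b_k^2\le e^{25b_k^2}.$$
A supermartingale argument gives $\mathbb E|\mathcal R(t)|^2\le e^{25\Gamma}$ under fair tosses. By Cauchy's formula, $\mathbb E|\mathcal R_h|\le2^{-h}e^{25\Gamma/2}$.

The two priors share their first $L$ moments. The change in total variation is therefore at most
$$\tfrac12\mathbb E\Big|\int\mathcal R\,d(\nu_1-\nu_0)\Big|\le\sum_{h>L}2^{-h}e^{25\Gamma/2}=2^{-L}e^{L/8}\le e^{-L/2}.$$
By (9), the $T$ changes together cost at most $Te^{-L/2}\le1/20$.

Under $\mathbb P_0$, the output is independent of $i^*$, so it is correct with probability at most $1/D\le1/10$. By (12), the event "the run aborts or the output is correct" has $\mathbb P_0$-probability at most $1/5$. Its $\mathbb P_1$-probability is thus at most $1/4$. ∎

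By Lemmas 8 and 9, an algorithm within this budget succeeds with probability at most $3/10$ on the random instance. Now use $1/p\ge4H$, $T\ge1/(80\eta)$ and $\eta=O(\epsilon\iota/H)$ to get
$$\frac{Dq^3T\Gamma}{2160p\eta^2}=\Omega\Big(\frac{dq^3H\iota}{\eta^3}\Big)=\Omega\Big(\frac{dq^3H^4}{\epsilon^3\iota^2}\Big).$$
Finally, $q^3\ge\sqrt H/8$ for general algorithms and $q^3\ge H/8$ for fixed designs. ∎

### C.2 Proof of Proposition 1

The initial state has zero rewards and two actions. The first leads to an absorbing state with $(r,c)=(1,1)$ with probability $\frac12+t$, and otherwise to one with $(r,c)=(1,0)$. The second leads to an absorbing state with $(r,c)=(0,1)$. With $b=\gamma H/2$ and one-hot features, $d=5$ and $\zeta=\gamma H/2$.

For $t>0$, only the first action is $\epsilon$-optimal. For $t<0$, only the second is feasible. With $N$ queries, the transcripts under $t$ and $-t$ are within total variation $2N|t|$. For $|t|<1/(6N)$, the two success probabilities sum to less than $4/3$. ∎

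## D Supporting Lemmas

**Lemma 10 (McDiarmid's inequality).** Suppose a function of $N$ independent variables changes by at most $2B/N$ when one variable changes. With probability at least $1-\delta$, it exceeds its mean by at most $B\sqrt{2\log(1/\delta)/N}$. In particular, with this probability an average of $N$ independent vectors of norm at most $B$ is within $B(1+\sqrt{2\log(1/\delta)})/\sqrt N$ of its mean.

**Lemma 11 (Goldberg and Jerrum, 1995; Haussler, 1992).** Let $F_w$ be $[-1,1]$-valued functions with $k$ real parameters. Suppose each statement $F_w(s)>t$ is a Boolean combination of at most $m\ge2$ polynomial inequalities of constant degree in $w$. Then the class has pseudo-dimension $O(k\log m)$. Consequently, for any fixed function $h$ with $|h|\le B$, with probability at least $1-\delta$ the empirical means of all $hF_w$ over $N\ge2$ i.i.d. samples are within
$$O\Big(B\sqrt{(k\log m\log N+\log(1/\delta))/N}\Big)$$
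of their expectations.

**Lemma 12 (Shapley–Folkman; Starr, 1969).** For finitely many sets $A_i\subseteq\mathbb R^k$, every point of $\sum_i\operatorname{conv}A_i$ can be written as $\sum_ia_i$ with $a_i\in\operatorname{conv}A_i$, and with $a_i\in A_i$ for all but at most $k$ indices.

**Lemma 13 (Cai and Low, 2011, Lemma 1, with Bernstein's bound on polynomial approximation of $|t|$).** For every positive even $L$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$ and for which $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge1/(CL)$, where $C$ is universal.
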